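\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asu}{Assumption}
\newcommand{\B}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title{A short proof of the error bounds for Lasso and Group Lasso\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Dedieu's bounds on the squared L2 error of Lasso and Group Lasso. These are of order $(k^*/n)\log(p/k^*)$ for a signal with $k^*$ non-zero coefficients out of $p$, and $(s^*/n)\log(G/s^*)+m^*/n$ for a signal occupying $s^*$ groups out of $G$, of total size $m^*$. One argument covers both estimators, with the original tuning parameters and restricted eigenvalue conditions. Its probabilistic part is a Gaussian integral followed by one use each of Jensen's and Markov's inequalities. A separate short argument gives the bounds in expectation.
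\end{abstract}

\section{Introduction}

Let $\B{X}\in\mathbb{R}^{n\times p}$ be a fixed matrix\footnote{A random design independent of the noise is handled by conditioning on it.} and suppose that we observe
\begin{equation}\label{model}
\B{y}=\B{X}\B{\beta}^*+\B{\epsilon},\qquad\text{where}\qquad
\E\exp(\B{v}^T\B{\epsilon})\le\exp\left(\sigma^2\|\B{v}\|_2^2/2\right)\quad\text{for all }\B{v}\in\mathbb{R}^n .
\end{equation}
Independent sub-Gaussian errors with parameter $\sigma^2$, in the sense of \cite{rigollet}, satisfy this condition. The vector $\B{\beta}^*$ has $k^*\ge1$ non-zero entries. The coordinates are partitioned into $G$ groups of sizes $n_1,\ldots,n_G$, and $\B{\beta}_g$ and $\B{X}_g$ denote the coefficients and the columns in group $g$. A Group Lasso estimator \cite{yuan} is any solution $\hat{\B{\beta}}$ of
\begin{equation}\label{problem}
\min_{\B{\beta}\in\mathbb{R}^p}\ \frac1n\|\B{y}-\B{X}\B{\beta}\|_2^2+\lambda\sum_{g=1}^G\|\B{\beta}_g\|_2 .
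\end{equation}
Write $\J^*=\{g:\B{\beta}^*_g\neq0\}$, $s^*=|\J^*|$ and $m^*=\sum_{g\in\J^*}n_g$, and let $m_0$ be the sum of the $s^*$ largest group sizes. Lasso \cite{tibshirani} is the case where every group is a singleton, so that $G=p$ and $s^*=m^*=m_0=k^*$.

\paragraph{Existing work on statistical performance}
The classical analysis takes $\lambda$ large enough to dominate every score $2\|\B{X}_g^T\B{\epsilon}\|_2/n$. It yields rates containing $\log p$ for Lasso \cite{brt} and $\log G$ for Group Lasso \cite{huang,lounici}, whereas the minimax rate for sparse regression contains $\log(p/k^*)$ \cite{raskutti}. Bellec, Lecu\'e and Tsybakov \cite{blt} closed this gap for Lasso by bounding all the order statistics of the scores simultaneously. Li, Zhang and Yin \cite{li} carried that method over to the sparse Group Lasso with groups of equal size. A second method bounds the total squared excess of the scores over a threshold \cite{sun,bk}. With it, Bellec and Kuchibhotla \cite{bk} obtained cone conditions for both estimators, for random designs and groups of equal size. Lecu\'e and Shang \cite{lecue} recently found matching upper and lower bounds for Lasso under Gaussian designs with diagonal covariance.

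The theorem considered here is due to Dedieu \cite[Theorem 2]{dedieu} and allows groups of unequal sizes. Its proof follows the first method. It imports a bound on all the order statistics from \cite{dedieu-lip} and a tail inequality for quadratic forms from \cite{hkz}.

\paragraph{What this paper is about:}
We show that the classical analysis proves this theorem after one change: the largest score is replaced by the root mean square of the $s^*$ largest scores. This single number controls the noise term and produces exactly the cone of \cite{dedieu}. We bound it by Jensen's inequality, subtracting each group's size inside the exponent, so that the terms $\log(G/s^*)$, $\log(1/\delta)$ and $m_0/s^*$ come out of the same line. The complete proof is in Appendices \ref{app-cone} and \ref{app-main}.

\section{Statistical analysis}

Fix $\alpha\ge2$. The two assumptions below are those of \cite{dedieu}, written once for both estimators.

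\subsection{L2 bound on the columns or groups}

\begin{asu}\label{asu-col}
Each block $\B{X}_g$ has operator norm at most $\sqrt n$.
\end{asu}
For Lasso, this says that each column has L2 norm at most $\sqrt n$.

\subsection{Restricted eigenvalue conditions}

For $\J\subset\{1,\ldots,G\}$, define the cone
\[
\Omega(\J)=\bigg\{\B{v}\in\mathbb{R}^p:\ \sum_{g\notin\J}\|\B{v}_g\|_2\le\frac{\alpha}{\alpha-1}\sum_{g\in\J}\|\B{v}_g\|_2+\frac{\sqrt{s^*}}{\alpha-1}\Big(\sum_{g\in\J}\|\B{v}_g\|_2^2\Big)^{1/2}\bigg\}.
\]

\begin{asu}\label{asu-re}
There is $\kappa^*>0$ such that $n^{-1}\|\B{X}\B{v}\|_2^2\ge\kappa^*\|\B{v}\|_2^2$ whenever $\B{v}\in\Omega(\J)$ and $|\J|\le s^*$.
\end{asu}
This is Assumption 2.2$(s^*,\epsilon^*)$ of \cite{dedieu}. For singleton groups it is Assumption 2.1$(k^*,\gamma^*)$ of that paper.

\subsection{Cone conditions}

Let $\B{h}=\hat{\B{\beta}}-\B{\beta}^*$, and let $\J_0$ index the $s^*$ largest of the norms $\|\B{h}_g\|_2$. Throughout, ties are broken by a fixed rule.

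\begin{theorem}\label{cone}
Let $\delta\in(0,1)$. Suppose that Assumption \ref{asu-col} holds and that
\begin{equation}\label{lambda0}
\lambda\ \ge\ \lambda_0:=\frac{4\alpha\sigma}{\sqrt n}\sqrt{\log\frac{G}{s^*\delta}+\frac{m_0}{s^*}} .
\end{equation}
Then, with probability at least $1-\delta$, every solution of Problem \eqref{problem} satisfies $\B{h}\in\Omega(\J_0)$.
\end{theorem}
Appendix \ref{app-cone} contains the proof.

\subsection{Upper bounds for L2 coefficients estimation}

\begin{theorem}\label{main}
Let $\delta\in(0,1)$ and $\lambda\ge\lambda_0$. Under Assumptions \ref{asu-col} and \ref{asu-re}, with probability at least $1-\delta$, every solution of Problem \eqref{problem} satisfies
\begin{equation}\label{general}
\|\hat{\B{\beta}}-\B{\beta}^*\|_2\le\frac{3\lambda\sqrt{s^*}}{2\kappa^*}.
\end{equation}
In particular, for $\delta\in(0,\frac12)$, each of the following bounds holds with probability at least $1-\delta$.
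\begin{itemize}
\item For Lasso with $\lambda=24\alpha\sigma\sqrt{n^{-1}\log(2ep/k^*)\log(1/\delta)}$,
\[
\|\hat{\B{\beta}}-\B{\beta}^*\|_2\le\frac{36\,\alpha\sigma}{\kappa^*}\sqrt{\frac{k^*\log(2ep/k^*)\log(1/\delta)}{n}} .
\]
\item For Group Lasso with $m_0\le\gamma m^*$ and $\lambda=24\alpha\sigma\sqrt{n^{-1}\log(2eG/s^*)\log(2/\delta)}+4\alpha\sigma\sqrt{\gamma m^*/(ns^*)}$,
\[
\|\hat{\B{\beta}}-\B{\beta}^*\|_2\le\frac{52\,\alpha\sigma}{\kappa^*}\sqrt{\frac{s^*\log(2eG/s^*)\log(1/\delta)+\gamma m^*}{n}} .
\]
\end{itemize}
\end{theorem}
Appendix \ref{app-main} contains the proof. The two special cases are Theorem 2 of \cite{dedieu} with explicit constants.\footnote{The proof in \cite{dedieu} also produces $\log(2ep/k^*)$ and $\log(2eG/s^*)$, and the statement there drops the factor $2e$ under the symbol $\lesssim$. For $G\ge2s^*$ the two forms are equivalent, since $\log(2eG/s^*)\le4\log(G/s^*)$. The factor cannot be dropped in general: at $k^*=p$ the Lasso bound would be zero.}

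Corollary 1 of \cite{dedieu} states the same rates in expectation and derives them by integrating over $\delta$. That step needs a further argument, because $\lambda$, and hence the estimator, changes with $\delta$. The next result supplies one. It is proved in Appendix \ref{app-exp} and plays no part in Theorem \ref{main}.

\begin{prop}\label{expectation}
Let $D=3s^*\log(G/s^*)+m_0$ and fix $\lambda\ge4\alpha\sigma\sqrt{D/(ns^*)}$. Under Assumptions \ref{asu-col} and \ref{asu-re}, any measurable solution of Problem \eqref{problem} satisfies, for all $t\ge0$,
\[
\mathbb{P}\left(\|\hat{\B{\beta}}-\B{\beta}^*\|_2>(8+4t)\frac{\lambda\sqrt{s^*}}{\kappa^*}\right)\le e^{-tD},
\qquad
\E\|\hat{\B{\beta}}-\B{\beta}^*\|_2\le\frac{11\lambda\sqrt{s^*}}{\kappa^*}.
\]
\end{prop}
The smallest admissible $\lambda$ gives $\E\|\hat{\B{\beta}}-\B{\beta}^*\|_2\le44(\alpha\sigma/\kappa^*)\sqrt{D/n}$. The two particular parameters of Theorem \ref{main} are admissible too. With $\delta$ fixed, say $\delta=1/4$, they give the rates of \cite[Corollary 1]{dedieu}.

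\paragraph{Discussion:}
Theorem \ref{main} is somewhat stronger than the original. The errors need not be independent, and the choice $\lambda=\lambda_0$ gives
\[
\|\hat{\B{\beta}}-\B{\beta}^*\|_2\le\frac{6\alpha\sigma}{\kappa^*}\sqrt{\frac{s^*\log(G/s^*)+s^*\log(1/\delta)+m_0}{n}},
\]
where the two logarithms are added instead of multiplied.

\paragraph{Comparison with earlier proofs:}
The proof in \cite{dedieu} treats the two estimators separately. For groups, it applies the tail inequality of \cite{hkz}, recenters and truncates the scores, and bounds all their order statistics by a sequence of weights. It then sums those weights with Stirling's formula and handles the group sizes by a further rearrangement. None of these steps is needed here. The threshold method of \cite{sun,bk} also works at a single level, but it needs a tail bound for each score and an integration of that tail. The results of \cite{bk} moreover concern equal group sizes and different cones. Our proof uses no tail bound for individual scores, and unequal sizes add no step to it.

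The tools themselves are known. The deterministic steps are those of \cite{brt,lounici}, in the form used in \cite{dedieu}. The Gaussian integral of Lemma \ref{mgf} is classical and is also the starting point of \cite{hkz}. Jensen's inequality is applied to the largest squares of scalar Gaussian variables in \cite[Appendix E]{blt}, as the first step towards a bound on all the order statistics, and \cite{li} bounds similar averages for groups. Our observation is that a size-corrected version of this first step, at the single level $s^*$, already proves the whole theorem.

\appendix

\section{Proof of Theorem \ref{cone}}\label{app-cone}

In the appendices we write $s=s^*$, $\|\cdot\|=\|\cdot\|_2$ and
\[
A=\sum_{g\in\J_0}\|\B{h}_g\|,\qquad B=\sum_{g\notin\J_0}\|\B{h}_g\|,\qquad Q=\Big(s\sum_{g\in\J_0}\|\B{h}_g\|^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $A\le Q\le\sqrt s\,\|\B{h}\|$.

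\begin{lemma}\label{mgf}
If $\B{M}\in\mathbb{R}^{n\times d}$ has operator norm at most $1$, then $\E\exp\left(\|\B{M}^T\B{\epsilon}\|^2/(4\sigma^2)\right)\le2^{d/2}$.
\end{lemma}

\begin{proof}
Let $\B{w}\sim\mathcal{N}(0,\B{I}_d)$ be independent of $\B{\epsilon}$. Integrating over $\B{w}$ gives the first equality below, and integrating over $\B{\epsilon}$ with \eqref{model} gives the inequality:
\[
\E\exp\left(\frac{\|\B{M}^T\B{\epsilon}\|^2}{4\sigma^2}\right)=\E\exp\left(\frac{(\B{M}\B{w})^T\B{\epsilon}}{\sqrt2\,\sigma}\right)\le\E\exp\left(\frac{\|\B{w}\|^2}{4}\right)=2^{d/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{cone}]
\textbf{The event.} Put $z_g=\|\B{X}_g^T\B{\epsilon}\|/(2\sigma\sqrt n)$. Let $K$ index the $s$ largest $z_g$, and let $R=(s^{-1}\sum_{g\in K}z_g^2)^{1/2}$. Since $\sum_{g\in K}n_g\le m_0$, Jensen's inequality gives
\[
\exp\left(R^2-\frac{m_0}{s}\right)\le\exp\bigg(\frac1s\sum_{g\in K}(z_g^2-n_g)\bigg)\le\frac1s\sum_{g=1}^G\exp(z_g^2-n_g).
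\]
By Lemma \ref{mgf} with $\B{M}=\B{X}_g/\sqrt n$, the right side has mean at most $G/s$. By Markov's inequality, with probability at least $1-\delta$ we have $R^2\le\log(G/(s\delta))+m_0/s$, and hence $4\sigma R/\sqrt n\le\lambda/\alpha$. We work on this event.

\smallskip\noindent
\textbf{The noise term.} Sort the numbers $z_g$ as $z_{(1)}\ge\cdots\ge z_{(G)}$ and, separately, the norms $\|\B{h}_g\|$ as $a_{(1)}\ge\cdots\ge a_{(G)}$. By the Cauchy--Schwarz and rearrangement inequalities,
\begin{equation}\label{noise}
\frac{\B{\epsilon}^T\B{X}\B{h}}{2\sigma\sqrt n}\le\sum_{g=1}^Gz_g\|\B{h}_g\|\le\sum_{j\le s}z_{(j)}a_{(j)}+\sum_{j>s}z_{(j)}a_{(j)}\le RQ+RB .
\end{equation}
The last step uses Cauchy--Schwarz for $j\le s$, and $z_{(j)}\le R$ for $j>s$.

\smallskip\noindent
\textbf{The cone.} The difference $\|\B{\beta}_g^*\|-\|\hat{\B{\beta}}_g\|$ is at most $\|\B{h}_g\|$ for $g\in\J^*$ and equals $-\|\B{h}_g\|$ otherwise. By the choice of $\J_0$, these differences sum to at most $A-B$. Comparing the objective \eqref{problem} at $\hat{\B{\beta}}$ and at $\B{\beta}^*$ therefore gives, for any value of the noise,
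\begin{equation}\label{basic}
\frac1n\|\B{X}\B{h}\|^2\le\frac2n\B{\epsilon}^T\B{X}\B{h}+\lambda(A-B).
\end{equation}
On our event, \eqref{noise} turns this into
\begin{equation}\label{fund}
\frac1n\|\B{X}\B{h}\|^2\le\frac\lambda\alpha(Q+B)+\lambda(A-B).
\end{equation}
The left side is non-negative, so $(\alpha-1)B\le\alpha A+Q$. This is the statement $\B{h}\in\Omega(\J_0)$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app-main}

\begin{proof}
On the same event, Assumption \ref{asu-re} applies to $\B{h}$. Together with \eqref{fund} and $\alpha\ge2$, it gives
\begin{equation}\label{conclude}
\kappa^*\|\B{h}\|^2\le\frac1n\|\B{X}\B{h}\|^2\le\frac\lambda\alpha Q+\lambda A\le\frac32\lambda\sqrt s\,\|\B{h}\|,
\end{equation}
which proves \eqref{general}.

It remains to substitute the two particular parameters. Let $\delta<1/2$, $L=\log(2eG/s)\ge1$ and $\ell=\log(1/\delta)\ge1/2$. Then $\log(G/(s\delta))+1\le L+\ell\le3L\ell$. For Lasso $m_0/s=1$, so $\lambda_0\le4\alpha\sigma\sqrt{3L\ell/n}\le\lambda$. For Group Lasso, $\lambda_0\le4\alpha\sigma\sqrt{3L\ell/n}+4\alpha\sigma\sqrt{\gamma m^*/(ns)}\le\lambda$. Thus \eqref{general} applies to both, and for Lasso it is the stated bound. For Group Lasso, $\log(2/\delta)\le2\ell$ and Cauchy--Schwarz give
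\[
\frac32\lambda\sqrt s\le\frac{\alpha\sigma}{\sqrt n}\left(36\sqrt{2sL\ell}+6\sqrt{\gamma m^*}\right)\le52\,\alpha\sigma\sqrt{\frac{sL\ell+\gamma m^*}{n}}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{expectation}}\label{app-exp}

We remove from the noise a short vector, after which \emph{all} the scores are small. That vector is the L0-penalized fit of the noise itself. Related reductions to an L0 penalty appear in \cite{zhang,she}. The maximality argument is the energy increment of weak regularity lemmas \cite{frieze}, and the weighted sum over models is standard in model selection \cite{birge}. The final split into two cases follows \cite[Theorem 4.2]{blt}, which leads to bounds of this type for Lasso by concentration of measure.

\begin{lemma}\label{split}
Let $\tau^2=\sigma^2\left(8\log(G/s)+3m_0/s\right)$. Under Assumption \ref{asu-col}, there is a random vector $\B{u}\in\mathbb{R}^n$ such that
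\[
\max_g\|\B{X}_g^T(\B{\epsilon}-\B{u})\|\le\tau\sqrt n\qquad\text{and}\qquad\E\exp\left(\frac{\|\B{u}\|^2}{8\sigma^2}\right)\le e^{2m_0}.
\]
\end{lemma}

\begin{proof}
For $T\subset\{1,\ldots,G\}$, let $\B{P}_T$ be the orthogonal projector onto the span of the columns in the groups of $T$, and let $d_T$ be its rank. Choose $\hat T$ to maximize $\|\B{P}_T\B{\epsilon}\|^2-\tau^2|T|$, and set $\B{u}=\B{P}_{\hat T}\B{\epsilon}$.

Fix $g$ and let $\B{u}'=\B{P}_{\hat T\cup\{g\}}\B{\epsilon}$. Pythagoras' theorem and maximality give $\|\B{u}'-\B{u}\|^2=\|\B{u}'\|^2-\|\B{u}\|^2\le\tau^2$. Since $\B{X}_g^T(\B{\epsilon}-\B{u})=\B{X}_g^T(\B{u}'-\B{u})$, the first claim follows.

Comparing $\hat T$ with the empty set gives $\|\B{u}\|^2\le2\|\B{u}\|^2-\tau^2|\hat T|$. Each group other than the $s$ largest has size at most $m_0/s$, so $d_T\le m_0+|T|m_0/s$. Apply Lemma \ref{mgf} to an orthonormal basis of the range of each $\B{P}_T$, and use $\sqrt2\le e^{3/8}$:
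\[
\E\exp\left(\frac{\|\B{u}\|^2}{8\sigma^2}\right)\le\sum_T\E\exp\left(\frac{\|\B{P}_T\B{\epsilon}\|^2}{4\sigma^2}-\frac{\tau^2|T|}{8\sigma^2}\right)\le e^{3m_0/8}\sum_T\left(\frac sG\right)^{|T|}.
\]
The last sum equals $(1+s/G)^G\le e^s\le e^{m_0}$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{expectation}]
Take $\B{u}$ from Lemma \ref{split} and put $V=\|\B{u}\|^2/(8\sigma^2)$. Since $\tau^2\le3\sigma^2D/s$, the condition on $\lambda$ gives $2\tau/\sqrt n\le7\lambda/(8\alpha)$. We also have
\[
2\B{u}^T\B{X}\B{h}\le2\|\B{u}\|^2+\tfrac12\|\B{X}\B{h}\|^2,\qquad(\B{\epsilon}-\B{u})^T\B{X}\B{h}\le\tau\sqrt n\,(A+B)\le\tau\sqrt n\,(Q+B).
\]
Inserting these bounds in \eqref{basic} yields
\[
\frac1{2n}\|\B{X}\B{h}\|^2\le\frac2n\|\B{u}\|^2+\frac{7\lambda}{8\alpha}(Q+B)+\lambda(A-B).
\]

Suppose first that $Q+B\ge16\alpha\|\B{u}\|^2/(n\lambda)$. Then \eqref{fund} holds with its left side halved. Hence $\B{h}\in\Omega(\J_0)$, and the computation \eqref{conclude} gives $\|\B{h}\|\le3\lambda\sqrt s/\kappa^*$.

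Suppose instead that $Q+B<16\alpha\|\B{u}\|^2/(n\lambda)$. Each $g\notin\J_0$ has $\|\B{h}_g\|\le A/s$, so $s\|\B{h}\|^2\le Q^2+AB\le(Q+B)^2$. Using $n\lambda^2s\ge16\alpha^2\sigma^2D$ and $\alpha\ge2$, we get
\[
\|\B{h}\|\le\frac{16\alpha\|\B{u}\|^2}{n\lambda\sqrt s}\le\frac{4V}{D}\,\lambda\sqrt s .
\]

A vector supported on one group $g$ lies in $\Omega(\{g\})$, so the two assumptions force $\kappa^*\le1$. In both cases, therefore,
\[
\|\B{h}\|\le\max\left(3,\frac{4V}{D}\right)\frac{\lambda\sqrt s}{\kappa^*}.
\]
Lemma \ref{split} gives $\E e^V\le e^{2D}$. Thus $\mathbb{P}(V>(2+t)D)\le e^{-tD}$ by Markov's inequality and $\E V\le2D$ by Jensen's inequality, and both claims follow.
\end{proof}

The two particular parameters of Theorem \ref{main} satisfy the condition of Proposition \ref{expectation}. The check is the one in Appendix \ref{app-main}, now with $3\log(G/s)+1\le3L\le6L\ell$ and $4\sqrt6\le24$.

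\end{document}
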